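# A Nearly Tight Semidefinite Integrality Gap for the Hitting Set Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathcal H=(V,\mathcal E)$ be an $l$-uniform hypergraph on $n$ vertices, where $l$ is a constant. A smallest set of vertices meeting all edges is easily approximated within a factor of $l$. Halperin (2000) improved this to $l-\Omega(\frac{\ln\ln n}{\ln n})$ by semidefinite programming. For graphs, Karakostas later raised the saving to $\Omega(1/\sqrt{\ln n})$ by using triangle inequalities. We show that for every fixed $l\ge4$ local constraints give no comparable improvement. The semidefinite relaxation strengthened by $r\ge l$ levels of Sherali–Adams constraints has worst-case integrality gap $l-(\ln n)^{-1+o(1)}$, provided that $r\ln r=o(\ln\ln n)$. So Halperin's saving is optimal for these relaxations up to a factor of $(\ln n)^{o(1)}$. The lower bound holds even for quasi-regularisable hypergraphs of any fixed girth. The construction combines low-degree polynomials over two different characteristics, as used in matching vector codes, with a concentration inequality for product spaces. The result is unconditional, but it is not an NP-hardness result, and it leaves the case $l=3$ open.

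**Keywords:** Approximation algorithms, hitting set, vertex cover, semidefinite programming, integrality gaps, matching vector codes.

## 1 Introduction

In the hitting set problem, also called vertex cover in hypergraphs, we are given a hypergraph $\mathcal H=(V,\mathcal E)$ and look for a smallest set $C\subseteq V$ that meets every edge. Throughout, $n:=|V|$ and all edges have the same constant size $l$. The vertices of a maximal matching form a hitting set of at most $l$ times the optimal size.

This ratio cannot be improved by a constant. Dinur, Guruswami, Khot and Regev [6] proved NP-hardness within $l-1-\epsilon$ for $l\ge3$, and Khot and Regev [16] obtained $l-\epsilon$ under the unique games conjecture. Recent preprints prove the factor $l-\epsilon$ unconditionally for $l\geq4$ [15] and announce a proof of the conjecture [21]. In these statements $\epsilon$ is fixed. They do not say how far below $l$ one can get as a function of $n$. We call the difference between $l$ and a ratio its *saving*.

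Krivelevich [18] achieved a saving of order $n^{(1-l)/l}$ with linear programming, and Halperin [12] a saving of order $\frac{\ln\ln n}{\ln n}$ with semidefinite programming. El Ouali, Fohlin and Srivastav [8] analysed LP rounding followed by repairing for hypergraphs of small degree and for quasi-regularisable hypergraphs. They suggested bounded VC-dimension and uncrowdedness as further properties that might lead to better ratios. To our knowledge the order of Halperin's saving has not been improved for any $l\ge3$.

For graphs it has been improved. Karakostas [14] added triangle inequalities to the semidefinite program and used the structure theorem of Arora, Rao and Vazirani [2] to save $\Omega(1/\sqrt{\ln n})$. Hatami, Magen and Markakis [13] showed that this is nearly tight even with pentagonal inequalities, by giving an integrality gap of $2-O(\sqrt{\ln\ln n/\ln n})$. For hypergraphs, a gap of $l-1-\epsilon$ is known to survive linearly many rounds of the semidefinite Lovász–Schrijver procedure [1], but this does not restrict savings below $1$. The question is therefore whether such constraints also improve the exponent of $\ln n$ for hypergraphs.

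**Our Results.** We answer this question in the negative for every fixed $l\ge4$. We consider the semidefinite relaxation together with $r\ge l$ levels of Sherali–Adams constraints, as in [17,22]. It implies every valid linear constraint on the inner products of the vectors of at most $r$ vertices. In particular it implies the constraints used by Halperin and Karakostas. In Theorem 3 we construct, for all large $n$ divisible by $l$, hypergraphs with integrality gap at least

$$l-(8r)^r\cdot\frac{\exp\big(O(\sqrt{\ln\ln n}\,\ln\ln\ln n)\big)}{\ln n}.$$

Together with Halperin's rounding, this shows that the worst-case gap is $l-(\ln n)^{-1+o(1)}$ whenever $r\ln r=o(\ln\ln n)$. The exponent of the best saving is thus $1$ for $l\ge4$, whereas it is at most $1/2$ for graphs.

The theorem has two further features.

- The hypergraphs are quasi-regularisable and may have any fixed girth. They can therefore be taken uncrowded and of VC-dimension at most two, so none of these properties improves the exponent for this relaxation.
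- The moments of order at most $l-1$ of our solutions are those of a genuine random subset of $V$. Hence even the intractable requirement that the solution embeds isometrically into $\ell_1$ does not help. For graphs that requirement makes the relaxation exact [13].

The usual instances with gap $l-\epsilon$ have as vertices the subsets of a ground set of size at least $\epsilon^{-2}$. This leads to a saving of at least about $1/\sqrt{\ln n}$. We also use a ground set of size about $\epsilon^{-2}$, but only subsets that can be described by $\epsilon^{-1-o(1)}$ bits. The main task is to show that every dense family of these subsets contains $l$ members that cover almost the whole ground set.

Several ingredients come from elsewhere. Shortening the vertex descriptions by low-degree polynomials is the idea of the short code [3]. Our polynomials are those of Barrington, Beigel and Rudich [4], which underlie matching vector families and codes [7,10]. Four of our keys share a set in the way that servers share a point in a distributed point function [5]. The product argument follows Marton [19] and Maurey [20], and the smoothing of local distributions follows [22]. The new part is the inequality for a single block in Section 4.

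Section 2 collects definitions and tools. Section 3 introduces the relaxation, recalls Halperin's rounding and shows how to build feasible solutions. Section 4 constructs and analyses a single block. Section 5 takes a product of blocks and proves the main theorem. Section 6 lists open problems.

## 2 Preliminaries and Definitions

**Graph-theoretical Notions.** We write Opt for the minimum size of a hitting set. A set of vertices is *independent* if it contains no edge, that is, if its complement is a hitting set.

A *cycle* of length $k\ge2$ consists of distinct vertices $v_1,\dots,v_k$ and distinct edges $E_1,\dots,E_k$ with $v_i,v_{i+1}\in E_i$, where indices are taken modulo $k$. The *girth* is the length of a shortest cycle. Hypergraphs of girth at least five are *uncrowded*. Girth at least three already implies VC-dimension at most two.

A hypergraph is *quasi-regularisable* if it becomes regular when its edges are given suitable non-negative integer multiplicities, not all zero. This is the case if it has a perfect matching.

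Constants in $O(\cdot)$ depend only on $l$, and in Section 5.2 also on the girth. Unless stated otherwise, expectations, inner products and norms $\|\cdot\|_p$ refer to the uniform probability measure.

**A Moment Inequality.** Random variables are *$k$-wise independent* if any $k$ of them are independent.

**Lemma 1.** *Let $\beta_1,\dots,\beta_N$ be $2m$-wise independent complex random variables with mean zero and $|\beta_i|\le1$. Then for all $\alpha_1,\dots,\alpha_N\in\mathbb C$,*

$$\Big\|\sum_i\alpha_i\beta_i\Big\|_{2m}\le2\sqrt{2m}\,\Big(\sum_i|\alpha_i|^2\Big)^{1/2}.$$

**Proof.** Each term in the expansion of the $2m$-th moment involves at most $2m$ variables, so we may assume full independence. Symmetrisation with random signs costs a factor of $2$. Khintchine's inequality for the signs then gives the bound. □

**Polynomials on the Cube.** Fix two distinct primes $p_1,p_2$ that do not divide $l$, and let $t$ be a large integer. For $j=1,2$ let $\mathbb K_j$ be the field of order $p_j^{t\varphi(l)}$, where $\varphi$ is Euler's function. Then $|\mathbb K_j|\ge2^t$ and $l$ divides $|\mathbb K_j|-1$. Hence there is a surjective homomorphism $\operatorname{ind}:\mathbb K_j^*\to\mathbb Z_l$.

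Put $D:=\max\{p_1,p_2\}\lceil\sqrt t\,\rceil$. Let $P_j$ be the space of functions $\{0,1\}^t\to\mathbb K_j$ spanned by the monomials of degree at most $D$. The number $d$ of these monomials satisfies

$$d\le(t+1)^D=\exp\big(O(\sqrt t\ln t)\big).$$

For $a\in P_1$ and $b\in P_2$ let $\nu(a,b)$ be the fraction of points $z\in\{0,1\}^t$ with $a(z)\ne0$ and $b(z)\ne0$. A *literal* is a function $z_i$ or $1-z_i$.

**Lemma 2.**

(i) *The values of a uniformly random $y\in P_j$ are uniform in $\mathbb K_j$ and $(D+1)$-wise independent.*

(ii) (see [4]) *Let $J\subseteq\{0,1\}^t$ be obtained by fixing some coordinates. There are $a\in P_1$ and $b\in P_2$ that are both non-zero at $z$ if and only if $z\in J$.*

**Proof.** (i) Given $D+1$ points, each of them is separated from the others by a product of at most $D$ literals. So evaluation at these points is a surjective linear map.

(ii) Let $u(z)$ be the number of fixed coordinates in which $z$ has the wrong value. It is a sum of at most $t$ literals. Choose a power $Q_j$ of $p_j$ with $\sqrt t<Q_j\le p_j\sqrt t$, and consider

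$$\binom{u(z)+Q_j-1}{Q_j-1}=\sum_{i<Q_j}\binom{Q_j-1}{i}\binom{u(z)}{i}.$$

Here $\binom{u(z)}i$ is an elementary symmetric polynomial in the literals. So the right-hand side has integer coefficients and degree less than $D$. By Lucas' theorem the left-hand side is non-zero modulo $p_j$ exactly when $Q_j$ divides $u(z)$. Let $a$ and $b$ be the reductions for $j=1$ and $j=2$. Since $Q_1Q_2>t$, both are non-zero exactly when $u(z)=0$. □

## 3 The Relaxation and the Randomised Algorithm

Let $r\ge l$. A solution of the relaxation (SDP-VC$_r$) assigns to every $S\subseteq V$ with $|S|\le r$ a probability distribution $\mu_S$ on the subsets of $S$. Let $x_{uv}$ be the probability under $\mu_{\{u,v\}}$ that both $u$ and $v$ are chosen, and let $x_v:=x_{vv}$. We minimise $\sum_{v\in V}x_v$ subject to the following constraints.

- **(R1)** If $T\subseteq S$ and $C$ has distribution $\mu_S$, then $C\cap T$ has distribution $\mu_T$.
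- **(R2)** Every set in the support of $\mu_S$ meets every edge contained in $S$.
- **(R3)** The matrix $(x_{uv}-x_ux_v)_{u,v\in V}$ is positive semidefinite.

This is a semidefinite program of size $n^{O(r)}$. We denote its optimum by $\mathrm{Opt}^*_r$. The *integrality gap* of a hypergraph with at least one edge is $\mathrm{Opt}/\mathrm{Opt}^*_r$. Our solutions will also satisfy the following condition, which implies (R3) when $l\ge3$.

- **(R4)** There is a random set $Y\subseteq V$ such that $Y\cap S$ has distribution $\mu_S$ whenever $|S|\le l-1$.

For completeness we include a version of Halperin's rounding [12], without optimising the constant. Put $\eta:=\frac{\ln\ln n}{16\,l\ln n}$.

> **Algorithm 1.**
>
> **Input:** An $l$-uniform hypergraph and a feasible solution of (SDP-VC$_r$).
>
> **Output:** A hitting set $C$.
>
> 1. Set $A:=\{v: x_v\ge\frac{1+\eta}l\}$ and $B:=\{v\notin A: x_v\ge\frac{1-l\eta}l\}$.
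> 2. Draw a centred Gaussian vector $(\xi_v)$ whose covariance matrix is the matrix in (R3).
> 3. (Rounding) Set $W:=\{v\in B:\xi_v>\sqrt{2\eta\ln n}\}$ and $C:=A\cup(B\setminus W)$.
> 4. (Repairing) Add to $C$ one vertex of each edge contained in $W$, and return $C$.

**Theorem 1** (see [12]). *For fixed $l\ge2$ and large $n$, Algorithm 1 returns a hitting set with*

$$\mathbb E|C|\le\Big(l-\frac{\ln\ln n}{32\ln n}\Big)\sum_{v\in V}x_v .$$

**Proof.** Every edge $E$ satisfies $\sum_{v\in E}x_v\ge1$. So an edge that misses $A$ lies in $B$, and $C$ is a hitting set.

Let $E\subseteq B$ be an edge, and let $M$ be the number of vertices chosen under $\mu_E$. Then $1\le M\le l$ and $\mathbb E(M-1)\le\eta$. Hence

$$\operatorname{Var}\Big(\sum_{v\in E}\xi_v\Big)=\operatorname{Var}(M)\le\mathbb E(M-1)^2\le l\eta,$$

and the Gaussian tail bound gives $\Pr(E\subseteq W)\le n^{-l}$. Repairing therefore adds at most $|B|/n$ vertices in expectation.

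For $v\in B$ we have $\operatorname{Var}(\xi_v)=x_v(1-x_v)\ge\frac1{4l}$. A standard Gaussian exceeds $u\ge0$ with probability $\Omega(e^{-u^2})$, so $\Pr(v\in W)=\Omega(1/\sqrt{\ln n})$. Thus

$$\mathbb E|C|\le\frac l{1+\eta}\sum_{v\in A}x_v+\frac{l\,\big(1-\Omega(1/\sqrt{\ln n})\big)}{1-l\eta}\sum_{v\in B}x_v\le\frac l{1+\eta}\sum_{v\in V}x_v .$$

Finally, $\frac l{1+\eta}\le l-\frac{l\eta}2$. □

For the lower bound we need cheap feasible solutions. Call a random set $X\subseteq V$ an *$\epsilon$-almost hitting set* if

$$\mathbb E|X|\le\Big(\frac1l+\epsilon\Big)n\qquad\text{and}\qquad\Pr(X\cap E=\emptyset)\le\epsilon\quad\text{for every }E\in\mathcal E .$$

**Lemma 3.** *Let $r\ge l\ge3$. If an $l$-uniform hypergraph has an $\epsilon$-almost hitting set, then (SDP-VC$_r$) has a feasible solution that satisfies (R4) and has value at most $(\frac1l+3(8r)^r\epsilon)n$.*

**Proof.** Put $q:=\frac1{4r}$ and $\delta:=2(8r)^r\epsilon$. If $\delta>1$, the hitting set $V$ gives such a solution. Otherwise let $Y$ be the following random set. With probability $1-\delta$ it equals $X$. With probability $\delta$ it omits each vertex independently with probability $q$. Define

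$$\bar x(U):=\begin{cases}\Pr(Y\cap U=\emptyset)&\text{if $U$ is independent,}\\0&\text{otherwise,}\end{cases}$$

and for $T\subseteq S$ put

$$\mu_S(S\setminus T):=\sum_{T\subseteq U\subseteq S}(-1)^{|U\setminus T|}\,\bar x(U).$$

By Möbius inversion, the sets disjoint from $T$ have total $\mu_S$-mass $\bar x(T)$. This does not depend on $S$, and it equals $1$ for $T=\emptyset$. So (R1) holds once we know that the masses are non-negative. If $T$ contains an edge, then $\mu_S(S\setminus T)=0$, which gives (R2).

Now let $T$ be independent. The part of the sum that comes from $X$ is $(1-\delta)\Pr(S\setminus X=T)$ with at most $2^r$ terms removed. Each removed term belongs to a set $U$ containing an edge, so it has absolute value at most $\epsilon$. This part is therefore at least $-2^r\epsilon$. The other part is at least

$$\delta q^{|T|}\big(2-(1+q)^r\big)\ge\tfrac12\delta q^r=2^r\epsilon .$$

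Hence all masses are non-negative.

Sets of at most $l-1$ vertices are independent, so (R4) and (R3) hold. The value of the solution is $\mathbb E|Y|\le\mathbb E|X|+\delta n$. □

It remains to find small hypergraphs that have an $\epsilon$-almost hitting set but no large independent set.

## 4 Analysis of a Single Block

### 4.1 Functions of Two Polynomials

For a function $\phi$ on $P_1\times P_2$, and for $a\in P_1$ and $b\in P_2$, put

$$\partial_a\phi(y_1,y_2):=\phi(y_1+a,y_2)-\phi(y_1,y_2),\qquad\partial_b\phi(y_1,y_2):=\phi(y_1,y_2+b)-\phi(y_1,y_2).$$

If $\phi$ depends only on the values $y_1(z)$ and $y_2(z)$ at one point $z$, then $\partial_a\partial_b\phi$ vanishes unless $a(z)\neq0$ and $b(z)\ne0$. We first show that this property singles out the points of the cube.

Let $\mathcal A\subseteq P_1\times P_2$ consist of the pairs $(L\pi,L'\pi')$, where $\pi,\pi'$ are monomials of degree at most $D-1$ and $(L,L')$ is one of

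$$(z_i,\;1-z_i),\qquad(1-z_i,\;z_i),\qquad(z_i-z_k,\;z_i+z_k-1)\qquad(i,k\in[t]).\tag{1}$$

At each point of the cube $L$ or $L'$ vanishes. So $\nu(a,b)=0$ for all $(a,b)\in\mathcal A$. Moreover $|\mathcal A|\le3t^2d^2$.

**Lemma 4.** *Let $\lambda_j:P_j\to\mathbb K_j$ be non-zero $\mathbb K_j$-linear maps, $j=1,2$. Suppose that $\lambda_1(a)=0$ or $\lambda_2(b)=0$ for each $(a,b)\in\mathcal A$. Then $\lambda_1$ and $\lambda_2$ are multiples of the evaluation at one and the same point of $\{0,1\}^t$.*

**Proof.** Let $N_j$ be the space of affine functions $L$ over $\mathbb K_j$ with $\lambda_j(L\pi)=0$ for all monomials $\pi$ of degree at most $D-1$. For every pair in (1) we have $L\in N_1$ or $L'\in N_2$.

Suppose that $1\in N_1$. Since $\lambda_1\ne0$, there is an $i$ with $z_i\notin N_1$. Then $1-z_i\notin N_1$ too, and the first two pairs in (1) give $z_i,\,1-z_i\in N_2$. In particular $1\in N_2$. The same argument with the roles exchanged shows that $1\in N_2$ implies $1\in N_1$, and yields a $k$ with $z_k\notin N_2$ and $z_k\in N_1$. But now $z_i-z_k\notin N_1$ and $z_i+z_k-1\notin N_2$, a contradiction.

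So neither space contains $1$, and each contains at most one of $z_i$ and $1-z_i$. The first two pairs in (1) then force one of these two literals into both spaces. Hence there is a point $z^*\in\{0,1\}^t$ with $z_i-z_i^*\in N_j$ for all $i$ and $j$. This means that $\lambda_j(z_i\pi)=z_i^*\lambda_j(\pi)$. By induction on the degree, $\lambda_j(y)=y(z^*)\lambda_j(1)$ for all $y\in P_j$. □

**Lemma 5.** *Let $\chi_j$ be a non-trivial character of $\mathbb K_j^*$ for $j=1,2$, and let $\theta\ge0$. Suppose that $\phi:P_1\times P_2\to\mathbb C$ satisfies $|\phi|\le1$ and*

$$\phi(\xi_1y_1,\xi_2y_2)=\chi_1(\xi_1)\chi_2(\xi_2)\,\phi(y_1,y_2)\quad\text{for all }\xi_j\in\mathbb K_j^*,\tag{2}$$

$$\|\partial_a\partial_b\phi\|_1\le\theta+\nu(a,b)\quad\text{for all }a\in P_1,\ b\in P_2.\tag{3}$$

*Then $\|\phi\|_2^2\le\exp(O(\sqrt t\ln t))\,(\theta+2^{-t})$.*

**Proof.** We may assume $\theta<1$. Fix a non-trivial additive character $\psi_j$ of $\mathbb K_j$. The characters of $P_1\times P_2$ are the functions $\psi_1(\lambda_1(y_1))\,\psi_2(\lambda_2(y_2))$, where $\lambda_j$ is a $\mathbb K_j$-linear functional on $P_j$. By (2), the average of $\phi$ over either variable is zero. So only pairs with $\lambda_1\neq0$ and $\lambda_2\ne0$ occur in the Fourier expansion of $\phi$.

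Let $T_{a,b}$ be the average of $\partial_{\xi_1a}\partial_{\xi_2b}$ over all $\xi_1\in\mathbb K_1$ and $\xi_2\in\mathbb K_2$. It is the orthogonal projection onto the characters with $\lambda_1(a)\ne0$ and $\lambda_2(b)\ne0$. By (3),

$$\|T_{a,b}\phi\|_\infty\le4\qquad\text{and}\qquad\|T_{a,b}\phi\|_1\le\theta+\nu(a,b).\tag{4}$$

Let $\phi_z$ be the conditional expectation of $\phi$ given $y_1(z)$ and $y_2(z)$. Lemma 4 and Parseval's identity give

$$\|\phi\|_2^2\le\sum_{(a,b)\in\mathcal A}\|T_{a,b}\phi\|_2^2+\sum_z\|\phi_z\|_2^2 .$$

By (4), the first sum is at most $4|\mathcal A|\theta$. By (2), $\phi_z$ is a multiple of

$$\beta_z:=\chi_1(y_1(z))\,\chi_2(y_2(z)),\qquad\text{where }\chi_j(0):=0 .$$

Put $\alpha_z:=\langle\phi,\beta_z\rangle$. Since $\|\beta_z\|_2^2\ge\frac14$, we obtain

$$\|\phi\|_2^2\le4|\mathcal A|\theta+4\sum_z|\alpha_z|^2.\tag{5}$$

Let $k\le t$ be the largest integer with $\eta:=2^{-k}\ge\theta$. Then $k\ge0$ and $\eta\le2\theta+2^{-t}$. Split the cube into $1/\eta$ subcubes according to the first $k$ coordinates. For one such subcube $J$, take $a,b$ from Lemma 2(ii) and put $Z:=T_{a,b}\phi$. Then $\|Z\|_1\le2\eta$ by (4).

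The function $\beta_z$ has mean zero in each variable. So its Fourier expansion involves only pairs of non-zero multiples of the evaluation at $z$. For $z\in J$ this gives $T_{a,b}\beta_z=\beta_z$, and hence $\langle Z,\beta_z\rangle=\alpha_z$.

Let $m:=\lceil\sqrt t\,\rceil$ and $\sigma^2:=\sum_{z\in J}|\alpha_z|^2$. As $2m\le D$, the $\beta_z$ are $2m$-wise independent by Lemma 2(i). Hölder's inequality and Lemma 1 yield

$$\sigma^2=\Big\langle Z,\sum_{z\in J}\alpha_z\beta_z\Big\rangle\le\|Z\|_1^{1-\frac1{2m}}\,\|Z\|_\infty^{\frac1{2m}}\cdot2\sqrt{2m}\,\sigma\le8\sqrt{2m}\;\eta^{1-\frac1{2m}}\,\sigma .$$

Thus $\sigma^2\le128\,m\,\eta^{2-1/m}$. Summing over the $1/\eta$ subcubes and using $\eta\ge2^{-t}$, we get

$$\sum_z|\alpha_z|^2\le128\,m\,2^{t/m}\,\eta .$$

Together with (5) this proves the lemma. □

### 4.2 Tables and Keys

From now on $l\ge4$. Let $G:=\mathbb Z_l^5$. A *table* is a subset $I\subseteq G$ of size $l^4=|G|/l$, and $\mathcal T$ is the set of all tables. A *partition* is a sequence $(I_1,\dots,I_l)$ of disjoint tables. For $w:G\to\mathbb R$ and $I\subseteq G$ we write $w(I):=\sum_{h\in I}w(h)$.

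A *key* is a family $y=(y_{j,e})$ with one component $y_{j,e}\in P_j$ for every $j\in\{1,2\}$ and $e\in G$. A point $z\in\{0,1\}^t$ is *singular* for $y$ if some component vanishes at $z$. Otherwise we define

$$\operatorname{val}(y,z):=\sum_{j,e}\operatorname{ind}\big(y_{j,e}(z)\big)\,e\ \in G .$$

The *block* $\Omega$ is the set of all pairs $(I,y)$ of a table and a key. We say that $(I,y)$ *covers* $z$ if $z$ is singular for $y$ or $\operatorname{val}(y,z)\in I$. For $\omega_1,\dots,\omega_l\in\Omega$, let $\operatorname{err}(\omega_1,\dots,\omega_l)$ be the fraction of points covered by none of them.

We record four properties, all immediate from the definitions.

- **(P1)** $\ln|\Omega|\le\exp(O(\sqrt t\ln t))$.
- **(P2)** Each point is covered by at most a fraction $\frac1l+2l^52^{-t}$ of $\Omega$.
- **(P3)** If $y$ and $y'$ agree at $z$ in all components except possibly $(j,e)$, and $z$ is singular for neither, then $\operatorname{val}(y',z)-\operatorname{val}(y,z)\in\langle e\rangle$.
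- **(P4)** If $y'$ arises from $y$ by multiplying $y_{j,e}$ by $\xi\in\mathbb K_j^*$, then $(I+\operatorname{ind}(\xi)e,\,y')$ and $(I,y)$ cover the same points.

The next lemma says that functions of tables which nearly sum to zero on all partitions are nearly linear. For a random table $I$ and distinct $h,h'\in G$, put $b_0:=\Pr(h\in I,\ h'\notin I)>0$.

**Lemma 6.** *Let $f_1,\dots,f_l:\mathcal T\to\mathbb R$, and let $\rho$ be the maximum of $|\sum_sf_s(I_s)|$ over all partitions. Put*

$$\gamma_s:=\mathbb E_I\,f_s(I),\qquad w(h):=b_0^{-1}\,\mathbb E_I\Big[f_1(I)\Big(\mathbf 1_I(h)-\frac1l\Big)\Big].$$

*Then $w(G)=0$, and $|f_s(I)-w(I)-\gamma_s|=O(\rho)$ for all $s$ and $I$.*

**Proof.** The identity $w(G)=0$ is clear. The quantities $f_s(I)-w(I)-\gamma_s$ and $\sum_sf_s(I_s)$ are linear functionals of $(f_1,\dots,f_l)$, on a space that depends only on $l$. It therefore suffices to show that the former vanish when $\rho=0$.

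So let $\rho=0$. Let $h\ne h'$ and $s\ne s'$, and let $A,B\subseteq G\setminus\{h,h'\}$ be disjoint sets of size $l^4-1$. Exchanging $h$ and $h'$ between two tables of a partition gives

$$f_s(A\cup\{h\})-f_s(A\cup\{h'\})=f_{s'}(B\cup\{h\})-f_{s'}(B\cup\{h'\}).$$

As $l\ge3$, any two choices of $(s,A)$ can be compared with a common $(s',B)$. Hence the left-hand side is a number $\delta(h,h')$ that depends only on $h$ and $h'$.

Choosing $A$ to avoid three given elements shows that $\delta(h,h')+\delta(h',h'')=\delta(h,h'')$. So $\delta(h,h')=\tilde w(h)-\tilde w(h')$ for some $\tilde w$ with $\tilde w(G)=0$. The function $f_s(I)-\tilde w(I)$ is unchanged when one element of $I$ is exchanged. It is therefore constant, and equal to its mean $\gamma_s$. Substituting $f_1(I)=\tilde w(I)+\gamma_1$ into the definition of $w$ gives $w=\tilde w$. □

The main estimate of this section is the following.

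**Lemma 7.** *There is a number $\Lambda$ with $1\le\Lambda\le\exp(O(\sqrt t\ln t))$ for which the following holds. Let $f_1,\dots,f_l:\Omega\to[-1,1]$ have mean zero, and let $f_s(\omega)$ depend only on the set of points covered by $\omega$. If*

$$\sum_sf_s(\omega_s)\le\theta+\operatorname{err}(\omega_1,\dots,\omega_l)\quad\text{for all }\omega_1,\dots,\omega_l\in\Omega,\tag{6}$$

*then $\sum_s\mathbb E f_s^2\le\Lambda\,(\theta+2^{-t})$.*

**Proof.** We use twice the following observation: if $Z$ has mean zero and $Z\le U$ with $U\ge0$, then $\mathbb E|Z|\le2\,\mathbb E U$.

For every key $y$, apply Lemma 6 to the functions $f_s(\cdot,y)$. This defines $\rho(y)$, $\gamma_s(y)$ and $w_y$, with $|w_y(h)|=O(1)$. Put

$$\rho^*(y):=\max_{s,I}|f_s(I,y)-w_y(I)| .$$

**Claim 1.** $\theta\ge0$ and $\mathbb E_y\,\rho^*(y)=O(\theta)$.

*Proof of Claim 1.* The tables of a partition, all taken with the same key, cover every point. So $\sum_sf_s(I_s,y)\le\theta$. This sum has mean zero over a random partition and a random key. Hence $\theta\ge0$, and the mean of its absolute value is at most $2\theta$. There are $O(1)$ partitions, so $\mathbb E\rho=O(\theta)$. By Lemma 6 it remains to show that $\mathbb E|\gamma_s|=O(\theta)$.

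Let $y$ and $y'$ differ only in the component $(j,e)$. Let $I$ be a table that is a union of cosets of $\langle e\rangle$. Such tables exist because $|\langle e\rangle|$ divides $l$. Extend $I$ to a partition with $I_s=I$. Use the key $y'$ for $I_s$ and the key $y$ for the other tables. By (P3) every point is covered, so (6) gives

$$f_s(I,y')-f_s(I,y)\le\theta+\rho(y).$$

Average this over all translates of $I$. The terms $w_y$ and $w_{y'}$ average to zero. By Lemma 6, and by the symmetry between $y$ and $y'$, we get

$$|\gamma_s(y')-\gamma_s(y)|\le\theta+O\big(\rho(y)+\rho(y')\big).$$

Now resample the $2l^5$ components of a random key one at a time. This gives $\mathbb E|\gamma_s(y)-\gamma_s(y')|=O(\theta)$ for independent random keys $y,y'$. Since $\gamma_s$ has mean zero, $\mathbb E|\gamma_s|=O(\theta)$. This proves Claim 1.

Fix a non-trivial character $\tau$ of $G$, and put $\hat w(y):=\sum_hw_y(h)\tau(h)$. Choose a unit vector $e_1\in G$ with $\tau(e_1)\ne1$, and another unit vector $e'$. Let $e_2$ be one of $e'$ and $e'+e_1$, chosen so that $\tau(e_2)\ne1$. Then $e_1$ and $e_2$ generate a subgroup isomorphic to $\mathbb Z_l^2$.

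Call a pair $(R_1,R_2)$ of subsets of $G$ *admissible* if $R_j$ is a union of cosets of $\langle e_j\rangle$ for $j=1,2$, and the three sets $R_1\cap R_2$, $R_1\setminus R_2$, $R_2\setminus R_1$ are tables.

**Claim 2.** $\tau$ is a linear combination of the functions $\mathbf 1_{R_1\cap R_2}$ of admissible pairs.

*Proof of Claim 2.* The group $G$ consists of $l^3$ cosets of $\langle e_1,e_2\rangle$, which we call planes. Each plane is an $l\times l$ grid whose rows and columns are the cosets of $\langle e_1\rangle$ and $\langle e_2\rangle$.

Choose $l^2$ planes. In each of them put one row into $R_1$ and one column into $R_2$. Then put $l^2-1$ further whole planes into both sets, $l^2-l+1$ into $R_1$ only, and $l^2-l+1$ into $R_2$ only. This uses $4l^2-2l+1\le l^3$ planes, and each of the three sets has size $l^4$. So the pair is admissible.

By changing the row and the column in one of the first $l^2$ planes, we can move the single element of $R_1\cap R_2$ in that plane to any position, leaving the other planes unchanged. Any plane can play this role. So the span contains every function that sums to zero on each plane, and $\tau$ is such a function. This proves Claim 2.

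A *fibre* is a set of keys obtained by fixing all components except $(1,e_1)$ and $(2,e_2)$. We identify a fibre with $P_1\times P_2$. We write $y+a$ and $y+b$ for the keys obtained by adding $a\in P_1$ and $b\in P_2$ to these two components.

**Claim 3.** Let $\bar\rho$ be the mean of $\rho^*$ on a fibre. On this fibre,

$$\|\partial_a\partial_b\hat w\|_1=O\big(\theta+\bar\rho+\nu(a,b)\big)\quad\text{for all }a\in P_1,\ b\in P_2 .$$

*Proof of Claim 3.* Let $(R_1,R_2)$ be admissible. Extend $I_1:=R_1\cap R_2$, $I_2:=R_1\setminus R_2$ and $I_3:=R_2\setminus R_1$ to a partition, and consider the $l$ elements

$$(I_1,\,y+a+b),\quad(I_2,\,y+a),\quad(I_3,\,y+b),\quad(I_4,\,y),\ \dots,\ (I_l,\,y).\tag{7}$$

Suppose that $b(z)=0$. At the point $z$, the tables inside $R_1$ then use the key $y+a$, and the tables outside $R_1$ use the key $y$. If $z$ is singular for one of these keys, it is covered. Otherwise, by (P3), the two values lie both inside or both outside $R_1$, and again $z$ is covered. The same argument with $R_2$ applies if $a(z)=0$. So the error of (7) is at most $\nu(a,b)$.

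Define

$$Z_{a,b}(y):=w_{y+a+b}(I_1)+w_{y+a}(I_2)+w_{y+b}(I_3)+w_y(I_4\cup\dots\cup I_l).$$

This function has mean zero on the fibre, because translations preserve the uniform measure and $w_y(G)=0$. By (6),

$$Z_{a,b}(y)\le\theta+\nu(a,b)+\rho^*(y+a+b)+\rho^*(y+a)+\rho^*(y+b)+(l-3)\rho^*(y).$$

Hence $\|Z_{a,b}\|_1\le2(\theta+\nu(a,b)+l\bar\rho)$. Furthermore,

$$Z_{a,b}(y)-Z_{a,0}(y)-Z_{0,b}(y)=\partial_a\partial_b\,w_y(R_1\cap R_2).$$

So the claimed bound holds for $y\mapsto w_y(R_1\cap R_2)$. The coefficients in Claim 2 do not depend on $t$, so it also holds for $\hat w$. This proves Claim 3.

Let $y'$ arise from $y$ by multiplying the component $(j,e_j)$ by $\xi\in\mathbb K_j^*$. By (P4) and the definition of $w_y$, we have $w_{y'}(h+\operatorname{ind}(\xi)e_j)=w_y(h)$. Therefore

$$\hat w(y')=\chi_j(\xi)\,\hat w(y),\qquad\text{where }\chi_j(\xi):=\tau(e_j)^{\operatorname{ind}(\xi)}.$$

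Both characters $\chi_j$ are non-trivial. Thus on each fibre $\hat w$, divided by a suitable constant, satisfies the hypotheses of Lemma 5 with $\theta+\bar\rho$ in place of $\theta$. The bound of Lemma 5 is affine in this parameter, so we may average it over the fibres. By Claim 1,

$$\mathbb E_y|\hat w(y)|^2\le\exp\big(O(\sqrt t\ln t)\big)\,(\theta+2^{-t}).$$

This holds for every non-trivial $\tau$, and $w_y(G)=0$. By Parseval's identity on $G$, a bound of the same form holds for $\mathbb E_{I,y}\,w_y(I)^2$. Finally $\rho^*=O(1)$, so

$$\mathbb E f_s^2\le2\,\mathbb E\,w_y(I)^2+2\,\mathbb E(\rho^*)^2\le2\,\mathbb E\,w_y(I)^2+O(\theta).\qquad\square$$

## 5 The Integrality Gap

### 5.1 Products of Blocks

We first restate Lemma 7 in a multiplicative form. It is an analogue of Maurey's property $(\tau)$ [20] for $l$ functions. Put $\kappa:=1/\Lambda$.

**Lemma 8.** *For all $u_1,\dots,u_l:\Omega\to[0,\infty)$ there are $\omega_1,\dots,\omega_l\in\Omega$ with*

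$$\prod_su_s(\omega_s)\ge\exp\Big(\kappa\big(\operatorname{err}(\omega_1,\dots,\omega_l)-2^{-t}\big)\Big)\prod_s\mathbb E u_s .$$

**Proof.** We may assume that no $u_s$ is identically zero. Let $c(\omega,\omega')$ be $0$ if $\omega$ and $\omega'$ cover the same points, and $1$ otherwise. Define

$$F_s(\omega'):=\max_{\omega}\big(\ln u_s(\omega)-\kappa\,c(\omega,\omega')\big).$$

Then $F_s\ge\ln u_s$, and the values of $F_s$ lie in an interval of length $\kappa$. Also, $F_s(\omega')$ depends only on the points covered by $\omega'$. So Lemma 7 applies to the functions $f_s:=(F_s-\mathbb EF_s)/\kappa$.

Let $\theta$ be the least number for which (6) holds, and let $\omega_1',\dots,\omega_l'$ give equality in (6). Since $e^x\le1+x+x^2$ for $|x|\le1$,

$$\begin{aligned}\sum_s\ln\mathbb Eu_s&\le\sum_s\big(\mathbb EF_s+\kappa^2\,\mathbb Ef_s^2\big)\le\sum_s\mathbb EF_s+\kappa(\theta+2^{-t})\\&=\sum_sF_s(\omega_s')-\kappa\operatorname{err}(\omega_1',\dots,\omega_l')+\kappa2^{-t}.\end{aligned}$$

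Let $\omega_s$ attain the maximum in the definition of $F_s(\omega_s')$. Errors lie in $[0,1]$ and depend only on the covered sets, so

$$\operatorname{err}(\omega_1,\dots,\omega_l)\le\operatorname{err}(\omega_1',\dots,\omega_l')+\sum_sc(\omega_s,\omega_s').$$

Therefore $\sum_s\ln\mathbb Eu_s\le\sum_s\ln u_s(\omega_s)-\kappa\operatorname{err}(\omega_1,\dots,\omega_l)+\kappa2^{-t}$. □

**Theorem 2.** *Let $l\ge4$ be fixed. For every large $t$ there is an $l$-uniform hypergraph on $N$ vertices such that*

(i) $t\ln2\le\ln N\le2^t\exp(O(\sqrt t\ln t))$;

(ii) *it has an $O(t2^{-t})$-almost hitting set;*

(iii) *every set of at least $2l\,2^{-t}N$ vertices contains an edge.*

**Proof.** Let $K:=\lceil2^t/\kappa\rceil$ and $V:=\Omega^K$. Then (i) follows from (P1). Choose $k\in[K]$ and $z\in\{0,1\}^t$ uniformly at random, and put

$$X:=\{v\in V:\ v_k\text{ covers }z\}.$$

The edges are all $l$-element subsets of $V$ that $X$ misses with probability at most $(lt+1)2^{-t}$. Together with (P2), this gives (ii).

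A set as in (iii) contains disjoint subsets $A_1,\dots,A_l$, each of density at least $2^{-t}$ in $V$. We construct vertices $v^1,\dots,v^l$ one coordinate at a time. Suppose that the first $k-1$ coordinates have been chosen. Let $u_s(\omega)$ be the density of $A_s$ among the vertices that begin with $(v^s_1,\dots,v^s_{k-1},\omega)$. Choose $v^1_k,\dots,v^l_k$ by Lemma 8, and let $\epsilon_k$ be their error. Combining the $K$ inequalities, we obtain

$$\prod_s\mathbf 1_{A_s}(v^s)\ge2^{-lt}\exp\Big(\kappa\sum_{k=1}^K(\epsilon_k-2^{-t})\Big).$$

The right-hand side is positive, so $v^s\in A_s$ for all $s$. In particular these vertices are distinct. The left-hand side equals $1$, so

$$\frac1K\sum_k\epsilon_k\le2^{-t}+\frac{lt}{\kappa K}\le(lt+1)2^{-t}.$$

The average on the left is the probability that $X$ misses $\{v^1,\dots,v^l\}$. Hence this set is an edge. □

### 5.2 Quasi-Regularisable Hypergraphs of Large Girth

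We can now prove the main result.

**Theorem 3.** *Let $l\ge4$ and $g\ge2$ be fixed. There is a constant $c>0$ such that the following holds for all sufficiently large $n$ divisible by $l$, with*

$$\epsilon:=\frac{\exp\big(c\sqrt{\ln\ln n}\,\ln\ln\ln n\big)}{\ln n}.$$

*There is a quasi-regularisable $l$-uniform hypergraph on $n$ vertices, of girth greater than $g$, such that for every $r\ge l$*

$$\mathrm{Opt}\ge(1-\epsilon)\,n\qquad\text{and}\qquad\mathrm{Opt}_r^*\le\Big(\frac1l+3(8r)^r\epsilon\Big)n .$$

*In particular, the integrality gap of (SDP-VC$_r$) is at least $l-4l^2(8r)^r\epsilon$. This remains true if (R4) is added to the relaxation.*

**Proof.** Start from the hypergraph of Theorem 2 and put $\delta:=2l\,2^{-t}$. Note that $\delta\ge1/N$. We remove short cycles by the usual blow-up and sampling argument (compare [9,11]).

Replace each vertex by a class of $B:=N^{4gl}$ copies. For each original edge, consider the $B^l$ sets that take one copy of each of its vertices. Make each of these sets an edge independently with probability $q:=B^{1-l+1/(2g)}$.

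A set of at least $2\delta NB$ new vertices has at least $\delta B$ elements in each of at least $\delta N$ classes. By Theorem 2(iii), some $l$ of these classes form an original edge. So the set is independent with probability at most

$$\exp\big(-q(\delta B)^l\big)\le\exp(-N^lB).$$

There are at most $2^{NB}$ such sets, so with probability $1-o(1)$ none of them is independent.

The edges of a cycle of length $k$ span at most $k(l-1)$ vertices. The expected number of cycles of length at most $g$ is therefore

$$\sum_{k=2}^gO\big((NB)^{k(l-1)}q^k\big)=O\big(N^{gl}B^{1/2}\big)=o(B).$$

Fix an outcome with at most $B$ such cycles and no independent set of size at least $2\delta NB$. Delete one vertex from each short cycle, together with the edges containing it. Then take a maximal matching and delete in the same way the vertices outside it, which form an independent set.

The remaining hypergraph $\mathcal H_0$ has $n_0\ge(1-3\delta)NB$ vertices, girth greater than $g$, and a perfect matching. Its independent sets have size $O(2^{-t})\,n_0$. The surviving copies of the vertices in $X$ form an $O(t2^{-t})$-almost hitting set. Moreover,

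$$\ln n_0\le2^t\exp(c_0\sqrt t\ln t)$$

for some constant $c_0$.

Given $n$, take the largest $t$ for which this last bound is at most $\frac12\ln n$. Then $n_0\le\sqrt n$ and $t=O(\ln\ln n)$, and the maximality of $t$ gives

$$t\,2^{-t}\le\frac{\exp\big(O(\sqrt{\ln\ln n}\,\ln\ln\ln n)\big)}{\ln n}.$$

Take $\lfloor n/n_0\rfloor$ disjoint copies of $\mathcal H_0$. Fewer than $\sqrt n$ vertices are left, and their number is divisible by $l$. Split them into disjoint edges, and add them to the union of the almost hitting sets of the copies.

The resulting hypergraph has a perfect matching and girth greater than $g$. If $c$ is large enough, it has an $\epsilon$-almost hitting set and no independent set of more than $\epsilon n$ vertices. Lemma 3 now gives the bound on $\mathrm{Opt}_r^*$, with a solution satisfying (R4). The bound on the gap follows from the inequality $\frac{1-\epsilon}{1/l+x}\ge l-l\epsilon-l^2x$ for $x\ge0$. □

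**Corollary 1.** *Let $l\ge4$ be fixed, and let $r=r(n)\ge l$ satisfy $r\ln r=o(\ln\ln n)$. The largest integrality gap of (SDP-VC$_r$) on $l$-uniform hypergraphs with $n$ vertices is $l-(\ln n)^{-1+o(1)}$.*

**Proof.** Theorem 1 gives the upper bound. Theorem 3 gives the lower bound, since $(8r)^r=(\ln n)^{o(1)}$. If $l$ does not divide $n$, add isolated vertices. □

**Remark 1.** The proof needs four vertices per edge in (7), where the keys $y$, $y+a$, $y+b$ and $y+a+b$ all occur. Each of these keys is uniformly distributed, and together they can fail only where both $a$ and $b$ are non-zero. Using two characteristics lets this set have density $2^{-t}$ while the degree is only $O(\sqrt t)$. This is why a key has only $2^{o(t)}$ bits.

## 6 Further Work

Our argument does not cover $l=3$, and we do not know the correct exponent in that case. For $l\ge4$, a factor of $\exp(O(\sqrt{\ln\ln n}\ln\ln\ln n))$ remains between the two bounds on the saving. It comes from the degree in Lemma 2(ii).

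We make no claim about the Lasserre hierarchy. It is open whether a saving of $(\ln n)^{-\gamma}$ with a constant $\gamma<1$ can be obtained there, or by any polynomial-time algorithm, when $l\ge4$.
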